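\documentclass[12pt]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\renewcommand{\Pr}{\mathrm{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dom}{dom}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[The exact rate in the law of large numbers for quantum channels]{The exact rate in the law of large numbers \\ for discrete random quantum channels}
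\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ generate a semigroup of quantum channels, and let $B_0,B_1,\ldots$ be Lindbladians which have norm at most $1$ together with their first two commutators with $G$.
We compose $n$ independent channels $e^{(G+B_j)t/n}$, drawing $j$ with probabilities $p_0\geq p_1\geq\ldots$, and apply the result to a fixed state.
For every such distribution and all $1\leq t\leq n$ we find, up to absolute constants, the largest possible mean deviation from the averaged dynamics in the trace norm.
For $m\geq2$ equally likely generators it is $\min\{1,t\sqrt{m/n}\}$.
The law of large numbers holds at times $1\leq t_n\leq n$ for all such systems if and only if $t_n\sum_{j\geq1}\min\{p_j,t_n/n\}\to0$.
The extremal system has an unbounded $G$; for $G=0$ this threshold is sharp up to a power of $\log t$.
The main tool is a dimension-free Chebyshev inequality in the trace norm for arbitrary independent random channels, in which variance is measured by the Bures distance.
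\end{abstract}

\maketitle
\thispagestyle{empty}
\tableofcontents

\section{Introduction}

Limit theorems for products of random operators go back to the work on random matrices and random evolutions \cite{Fur,Kurtz}.
One of them is the law of large numbers (LLN) for random semigroups: a composition of $n$ independent copies of $e^{At/n}$ should be close to $e^{(\E A)t}$.
For operators in a Hilbert space it was studied in \cite{S16,OSS19}.
For an open quantum system the factors are quantum channels. They act in the trace class $\Tcal_1$, and it is the norm of $\Tcal_1$ that says how well two states can be told apart.

The LLN for random quantum dynamical semigroups in finite dimension was obtained in \cite{GOSS}.
Dzhenzher and Sakbaev \cite{DS} treated discrete random bounded generators on the Schatten classes $\Tcal_q$, $1\leq q\leq2$.
Their Chebyshev inequality controls the Hilbert--Schmidt norm only, and they conjectured convergence in $\Tcal_q$ itself.
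They later covered uniformly smooth spaces \cite{DS2,DS3}, a class which does not contain $\Tcal_1$.
Komagorov \cite{Kom} then proved the strong LLN for Bochner integrable bounded generators on every Banach space, which settles the conjecture.
His estimate grows exponentially with $t$, and his rates need an assumption on Rademacher type. The trace class has no non-trivial type.

Thus the quantitative question remained: how large must $n$ be for a given $t$?
The same question arises in quantum simulation, where the random composition is called qDRIFT \cite{Camp}.
For Hamiltonians of norm at most $1$, Chen, Huang, Kueng and Tropp \cite[Corollary~2.1]{CHKT} proved that one realization has mean error $O(t/\sqrt n)$ on a fixed state.
For Lindbladians in finite dimension, Chen, Li, Lu and Ying \cite[Theorem~7]{CLLY} obtained the order $t/\sqrt n$ in a stronger, Hilbertian norm built from a faithful invariant state.
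Their prefactor can be exponential in the number of qubits.
They name the failure of type $2$ as the obstacle to working in the trace norm \cite[Remark~2]{CLLY}.

In this paper we answer the question in the trace norm, for a fixed input state and in any dimension.
We allow a non-random unbounded part $G$ of the generator, provided that the random part and its first two commutators with $G$ have norm at most $1$.
For every discrete distribution and all $1\leq t\leq n$, Theorem~\ref{t:main} gives the worst-case mean error up to absolute constants.
Unlike the Hamiltonian bound, the answer grows with the number of possible generators.
A single system with unbounded $G$ is extremal for all distributions and all such $t,n$.
For $G=0$ we locate the point where the LLN breaks down up to a factor $\log^6t$; we do not know whether this factor can be removed.

The upper bound extends to distributions which need not be discrete (Theorem~\ref{t:general}).
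For example, for $N$ Lindbladians of norm at most $1$, each commuting with all but a bounded number of the others, and for $t\geq1$, one realization of qDRIFT has mean error $O(Nt/\sqrt n)$.
This is the order known for closed systems.

Two facts take the place of type $2$.
The first is a Chebyshev inequality for compositions of arbitrary independent channels (Theorem~\ref{t:cheb}): the mean squared trace-norm deviation is at most $12$ times the sum of the one-step variances in the Bures distance.
Its proof follows the pattern of martingale inequalities in $2$-smooth spaces \cite{Pisier}, used for unitary products in \cite{CHKT}, with a function on states in place of the squared norm.
A step of length $h$ can have Bures variance of order $h$, which is too large.
The second fact (Lemma~\ref{l:smoothing}) is that the averaged dynamics smooths every state in the directions of its own summands. This brings the variance down to order $h^2$.

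In~\S\ref{s:main} we state the results.
In~\S\ref{s:lemmas} we prove the lemmas on states and semigroups.
In~\S\ref{s:upper} we deduce Theorems~\ref{t:cheb} and~\ref{t:general}, and in~\S\ref{s:proof} we prove Theorem~\ref{t:main}.

\section{Background and statements}\label{s:main}

\subsection*{States}

Let $\Hcal$ be a separable complex Hilbert space.
We write $\norm{\cdot}_1$ and $\norm{\cdot}_2$ for the trace and Hilbert--Schmidt norms, and $\norm{\cdot}$ for operator norms on $\Hcal$ and on $\Tcal_1=\Tcal_1(\Hcal)$.
A \emph{state} is a positive operator of trace $1$.
A \emph{channel} is a completely positive trace-preserving map on $\Tcal_1$; it has norm $1$.
The \textbf{\emph{Bures distance}} $\beta$ between states is given by
\[
 \beta(\rho,\sigma)^2:=2-2\tr(\rho^{1/2}\sigma\rho^{1/2})^{1/2}.
\]
The letters $c,C$ denote positive absolute constants, which may change from line to line.

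\subsection*{Probability}

Random states and random bounded operators are Bochner measurable, and expectations are Bochner integrals.
The probability space is arbitrary; the word ``discrete'' refers to the distribution of one generator.
The \textbf{\emph{variance}} of a random state $\xi$ is
\[
 \var\xi:=\E\beta(\xi,\E\xi)^2.
\]

\begin{theorem}[Chebyshev's inequality; proved in \S\ref{s:upper}]\label{t:cheb}
Let $\Phi_1,\ldots,\Phi_n$ be independent random channels, let $\sigma_0$ be a state, and put $\sigma_k:=\E\Phi_k\ldots\Phi_1\sigma_0$.
Then for every $\varepsilon>0$
\[
 \varepsilon^2\,\Pr\bigl\{\norm{\Phi_n\ldots\Phi_1\sigma_0-\sigma_n}_1>\varepsilon\bigr\}
 \leq\E\norm{\Phi_n\ldots\Phi_1\sigma_0-\sigma_n}_1^2
 \leq12\sum_{k=1}^n\var(\Phi_k\sigma_{k-1}).
\]
\end{theorem}

\subsection*{Semigroups}

By a \emph{generator} we mean the generator of a strongly continuous semigroup of channels.
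A \emph{Lindbladian} is a bounded generator.
By the Trotter formula \cite{EN}, a generator plus a Lindbladian is a generator, and Lindbladians form a closed convex cone.

Let $G$ be a generator and $X$ a bounded operator on $\Tcal_1$.
If $X$ preserves $\dom G$ and $GX-XG$ has a bounded extension, we denote this extension by $\ad_GX$.
Whenever we assume a bound for $\ad_G^iX$, we also assume that it exists.

Let $A=G+B$, where $G$ is a non-random generator and $B$ is a random Lindbladian with bounded norm.
For independent copies $A_1,A_2,\ldots$ of $A$ and a state $\rho$ put
\[
 \bar A:=G+\E B,\qquad W_n(t):=e^{A_nt/n}\ldots e^{A_1t/n},\qquad
 \delta_n(t):=\bigl\|\bigl(W_n(t)-e^{\bar At}\bigr)\rho\bigr\|_1.
\]

An \textbf{\emph{admissible system}} consists of a space $\Hcal$, a state $\rho$, a generator $G$, and Lindbladians $B_0,B_1,\ldots$ such that
\[
 \norm{B_j}\leq1,\qquad\norm{\ad_GB_j}\leq1,\qquad\norm{\ad_G^2B_j}\leq1\qquad\text{for all }j.
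\]
For $G=0$ only the first condition remains, and it just fixes the unit of time.
Let $p=(p_0\geq p_1\geq\ldots)$ be a probability distribution on $\{0,1,\ldots\}$, possibly with finite support.
Given an admissible system, we take independent labels $J_1,J_2,\ldots$ with distribution $p$ and set $A_k:=G+B_{J_k}$.
Define
\[
 R(p,t,n):=\min\Biggl\{1,\ \inf_{m=0,1,\ldots}\Biggl(t\sqrt{\frac mn}+t\sum_{j>m}\min\biggl\{p_j,\sqrt{\frac{tp_j}n}\biggr\}\Biggr)\Biggr\},
\]
\[
 \Lambda(p,t,n):=t\sum_{j\geq1}\min\Bigl\{p_j,\frac tn\Bigr\}.
\]

\begin{theorem}[Main result; proved in \S\ref{s:proof}]\label{t:main}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every admissible system, every $p$ and all $1\leq t\leq n$,
\[
 \E\delta_n(t)\leq C\,R(p,t,n).
\]
\item[(b)] There is one admissible system such that for every $p$ and all $1\leq t\leq n$,
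\[
 \E\delta_n(t)\geq c\,R(p,t,n).
\]
\item[(c)] For every $t\geq2$ there is an admissible system with $G=0$ such that $\E\delta_n(t)\geq c$ whenever $n\geq t$ and $\Lambda(p,t,n)\geq C\log^6t$.
\end{enumerate}
\end{theorem}

For the uniform distribution on $m\geq2$ points, $R$ is within a factor $4$ of $\min\{1,t\sqrt{m/n}\}$.
In general
\begin{equation}\label{eq:RL}
 \min\{1,\Lambda\}\leq R\leq2\sqrt\Lambda.
\end{equation}
Indeed, if $x$ and $y$ are the two terms under the infimum, then $\Lambda\leq x^2+y$ for every $m$.
For $m=\#\{j\geq1:p_j>t/n\}$ we have $x^2\leq\Lambda$ and $y\leq\Lambda$.

\begin{corollary}[Criterion for the LLN]\label{c:crit}
Fix $p$, and let $1\leq t_n\leq n$.
Then $\delta_n(t_n)\to0$ in probability for every admissible system if and only if $\Lambda(p,t_n,n)\to0$.
If this holds and $t_n^2\log n=o(n)$, then the convergence is almost sure.
\end{corollary}
\begin{proof}
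Since $\delta_n\leq2$, the first statement follows from (a), (b) and~\eqref{eq:RL}.
Changing one label changes $\delta_n(t)$ by at most $2t/n$.
The bounded differences inequality \cite{McD} gives $\Pr\{\delta_n(t)>\E\delta_n(t)+u\}\leq e^{-nu^2/(2t^2)}$, and the Borel--Cantelli lemma applies.
\end{proof}

For a non-degenerate distribution with finite support the criterion reads $t_n=o(\sqrt n)$.
For $p_j$ of order $j^{-a}$, where $a>1$, it reads $t_n=o(n^{(a-1)/(2a-1)})$.

In the next theorem the distribution is arbitrary. The number of generators is replaced by the mean of a random variable $\kappa$, which measures how well a generator is dominated by its expectation.

\begin{theorem}[General distributions; proved in \S\ref{s:upper}]\label{t:general}
Let $A=G+D_0+D$, where $G$ is a non-random generator, $D_0=-\ii[H,\cdot\,]$ for a random self-adjoint operator $H$, and $D$ is a random Lindbladian.
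Suppose that for some numbers $\lambda>0$, $g\geq0$ and an integrable random variable $\kappa\geq1$, almost surely
\begin{itemize}
\item $\norm H\leq\lambda/2$ and $\norm D\leq\lambda$;
\item $\|\ad_{\bar A}^iD_0\|\leq\lambda g^i$ and $\|\ad_{\bar A}^iD\|\leq\lambda g^i$ for $i=1,2$;
\item $\E D-D/\kappa$ is a Lindbladian.
\end{itemize}
Then for every state $\rho$, every $t>0$ and every $n\geq1$
\[
 \E\delta_n(t)^2\leq C\,\frac{\lambda t}n\bigl(\lambda t+(1+gt)\E\kappa\bigr).
\]
\end{theorem}

\begin{corollary}[Randomized simulation]\label{c:sim}
The following bounds hold for all $\rho$, $t$ and $n$.
\begin{enumerate}
\item[(a)] Let $Ax=-\ii[H,x]+VxV^*-\frac12(V^*Vx+xV^*V)$ with random $H=H^*$ and $V$ such that $\norm H,\norm V^2\leq\lambda/2$.
If $V$ takes values in a fixed linear space of dimension $m\geq1$, then
\[
 \E\delta_n(t)^2\leq Cm\lambda t(1+\lambda t)/n.
\]
\item[(b)] Let $L_1,\ldots,L_N$ be Lindbladians of norm at most $1$, each commuting with all but at most $z\geq1$ of the others.
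If $A=NL_J$ with $J$ uniform, so that $\bar A=\sum_jL_j$, then
\[
 \E\delta_n(t)^2\leq CN^2t(1+zt)/n.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $v$ be the coordinate column of $V$ in a basis, let $\Gamma:=\E vv^*$, and let $\Gamma^+$ be its pseudoinverse.
Almost surely $v$ lies in the range of $\Gamma$, so $vv^*\leq\kappa\Gamma$ with $\kappa:=1+v^*\Gamma^+v$. Also $\E\kappa\leq m+1$.
The dissipative part $D$ is a linear function of $vv^*$, and this function sends positive matrices to Lindbladians.
So Theorem~\ref{t:general} applies with $G=0$ and $g=4\lambda$.

(b) We have $\norm{\ad_{\bar A}L_j}\leq2z$.
For a fixed $j$ at most $2z^2$ of the operators $[L_l,[L_i,L_j]]$ are non-zero, so $\|\ad_{\bar A}^2L_j\|\leq8z^2$.
Take $D=A$, $\lambda=\kappa=N$ and $g=3z$.
\end{proof}

Part (a) concerns the model of \cite{CLLY}.
If each $V$ acts on at most $k$ of $N$ qubits, then $m\leq(3N+1)^k$. So for fixed $k$ the prefactor is polynomial in $N$, and no invariant state is involved.

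All the results above concern a fixed input state. By analogy with \cite{CHKT}, we expect the following for all inputs at once.

\begin{conjecture}
Let $\dim\Hcal=d$, and let $A$ be a random Lindbladian with at most $m$ values, each of diamond norm at most $1$.
Then $\E\|W_n(t)-e^{\bar At}\|_\diamond\leq Ct\sqrt{(m+\log d)/n}$ for $t\geq1$.
\end{conjecture}

\section{Auxiliary lemmas}\label{s:lemmas}

In this section a \emph{measurement} is a finite family of positive operators $E_x$ on $\Hcal$ with sum $1$.
For self-adjoint $y\in\Tcal_1$ we have $\sum_x|\tr E_xy|\leq\norm y_1$.
We use the formulas of Uhlmann \cite{Uhl} and of Fuchs and Caves \cite{FC}:
\begin{equation}\label{eq:bures}
 \beta(\rho,\sigma)^2=\inf_{aa^*=\rho,\ bb^*=\sigma}\norm{a-b}_2^2
 =\sup_{\{E_x\}}\sum_x\bigl(\sqrt{\tr E_x\rho}-\sqrt{\tr E_x\sigma}\bigr)^2.
\end{equation}
The infimum is attained in finite dimension.
It is standard that $\beta$ is a metric which does not increase under channels, that $\beta^2$ is jointly convex, and that $\beta(\rho,\sigma)^2\leq\norm{\rho-\sigma}_1\leq2\beta(\rho,\sigma)$.

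For a fixed state $\sigma$, the following function will play the role of a squared $2$-smooth norm:
\[
 f_\sigma(\rho):=\beta\Bigl(\frac{\rho+\sigma}2,\sigma\Bigr)^2\geq\frac1{16}\norm{\rho-\sigma}_1^2.
\]
The next proof uses the optimal transport map between two positive matrices, see \cite{BJL}.
Mixing $\rho$ with $\sigma$ is what makes this map bounded.

\begin{lemma}[One step]\label{l:step}
For any states $\sigma,\rho$ and any random state $\xi$
\[
 \E f_\sigma(\xi)\leq f_\sigma(\rho)+\frac12\norm{\E\xi-\rho}_1+\frac1{\sqrt2}\E\beta(\xi,\rho)^2.
\]
\end{lemma}
\begin{proof}
First let $\Hcal$ be finite-dimensional and $\sigma$ invertible. Put
\[
 \mu:=\frac{\rho+\sigma}2,\qquad\nu:=\frac{\xi+\sigma}2,\qquad
 T:=\mu^{-1/2}(\mu^{1/2}\sigma\mu^{1/2})^{1/2}\mu^{-1/2}.
\]
The operator $T$ is positive and non-random, $T\mu T=\sigma$, and $f_\sigma(\rho)=2-2\tr T\mu$.
Since $\sigma\leq2\mu$, we have $T\sigma T\leq2\sigma$.
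Evaluating this on the eigenvectors of $T$ gives $0\leq T\leq\sqrt2$.

Choose $a,b$ with $aa^*=\mu$, $bb^*=\nu$ and $\norm{a-b}_2=\beta(\mu,\nu)$.
Since $(Ta)(Ta)^*=\sigma$,
\begin{align*}
 f_\sigma(\xi)\leq\norm{b-Ta}_2^2&=2-\tr T\mu-\tr T\nu+\tr(b-a)^*T(b-a)\\
 &\leq f_\sigma(\rho)+\tfrac12\tr(1-T)(\xi-\rho)+\sqrt2\,\beta(\mu,\nu)^2.
\end{align*}
By joint convexity $\beta(\mu,\nu)^2\leq\frac12\beta(\rho,\xi)^2$.
Take expectations and use $\norm{1-T}\leq1$.

In general, take non-zero finite-rank projections $P_d\uparrow1$ and the channels
\[
 \Psi_dx:=\bigl(1-\tfrac1d\bigr)P_dxP_d+\Bigl(\tr x-\bigl(1-\tfrac1d\bigr)\tr P_dx\Bigr)\frac{P_d}{\tr P_d}.
\]
The state $\Psi_d\sigma$ is invertible on $P_d\Hcal$, and $\Psi_dx\to x$ for every $x\in\Tcal_1$.
Apply the proved case to $\Psi_d\sigma,\Psi_d\rho,\Psi_d\xi$ and use dominated convergence.
\end{proof}

\begin{lemma}[Martingale]\label{l:mart}
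Let $M_0,\ldots,M_n$ be random states adapted to a filtration $(\Fcal_k)$, with $M_0$ non-random. Then
\[
 \E\norm{M_n-M_0}_1^2\leq\sum_{k=1}^n\Bigl(12\E\beta(M_k,M_{k-1})^2+8\E\norm{\E(M_k\mid\Fcal_{k-1})-M_{k-1}}_1\Bigr).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:step} (One step) conditionally on $\Fcal_{k-1}$, with $\sigma=M_0$, $\rho=M_{k-1}$ and $\xi=M_k$.
Sum over $k$, use $f_\sigma(M_0)=0$, and multiply by $16$.
\end{proof}

For a state $\sigma$ and a self-adjoint $v\in\Tcal_1$, the \emph{quantum Fisher information} \cite{BC} is
\[
 I_\sigma(v):=\sup_{\{E_x\}}\sum_x\frac{(\tr E_xv)^2}{\tr E_x\sigma}\in[0,\infty],
\]
where $0/0:=0$.
From the definition, $\sqrt{I_\sigma}$ is homogeneous and subadditive, $I_\sigma(\E v)\leq\E I_\sigma(v)$, and $I_{\Phi\sigma}(\Phi v)\leq I_\sigma(v)$ for every channel $\Phi$.

\begin{lemma}[Fisher information]\label{l:fisher}
Let $\sigma$ be a state.
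\begin{enumerate}
\item[(a)] If $v,r$ are self-adjoint and $\sigma+v+r$ is a state, then $\beta(\sigma+v+r,\sigma)^2\leq4I_\sigma(v)+2\norm r_1$.
\item[(b)] If $H$ is bounded and self-adjoint, then $I_\sigma(-\ii[H,\sigma])\leq4\norm H^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For real numbers with $a\geq0$ and $a+u+w\geq0$, distinguishing the cases $|u|\geq|w|$ and $|u|<|w|$ gives
\[
 (\sqrt{a+u+w}-\sqrt a)^2\leq\min\{(u+w)^2/a,\ |u+w|\}\leq4u^2/a+2|w|.
\]
Substitute this into the second formula in~\eqref{eq:bures}.

(b) By the Cauchy--Schwarz inequality, $|\tr E_x[H,\sigma]|^2\leq4(\tr E_x\sigma)(\tr E_xH\sigma H)$. Divide by $\tr E_x\sigma$ and sum over $x$.
\end{proof}

We need some rules for commutators.
The map $\ad_G$ satisfies the Leibniz rule, and $\ad_{G+Y}=\ad_G+[Y,\cdot\,]$ for bounded $Y$.
Since $G$ is closed, $(\ad_G\E X)x=\E(\ad_GX)x$ for a random $X$ such that $\norm X$ and $\norm{\ad_GX}$ are bounded.
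If $Y_1,Y_2$ are bounded, $L_i=G+Y_i$, and $\ad_GX$ exists, then
\begin{equation}\label{eq:der}
 \frac d{du}\,e^{uL_1}Xe^{(s-u)L_2}x=e^{uL_1}\bigl(\ad_GX+Y_1X-XY_2\bigr)e^{(s-u)L_2}x,\qquad0\leq u\leq s.
\end{equation}
For $x\in\dom G$ this is the product rule. Its integrated form extends by density, so \eqref{eq:der} holds for all $x\in\Tcal_1$.

The scalar step in the next proof is a version of Glaeser's inequality for non-negative functions \cite{Gl}.
It matters that the leading terms of the bound are linear in $\gamma$.

\begin{lemma}[Smoothing]\label{l:smoothing}
Let $B$ be bounded, and let $L$, $L+B$ and $L-B$ be generators.
Suppose that $\|\ad_L^iB\|\leq\gamma g^i$ for $i=1,2$ and $\norm B\leq\gamma$, where $\gamma>0$, $g\geq0$.
Let $\rho$ be a state, $s>0$, and $\sigma:=e^{sL}\rho$. Then
\[
 \max\bigl\{I_\sigma(Be^{sL}\rho),\ I_\sigma(e^{sL}B\rho)\bigr\}\leq\gamma\Bigl(30(g+\gamma)+\frac2s\Bigr).
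\]
\end{lemma}
\begin{proof}
Put $g_1:=g+\gamma$ and $\tau:=\min\{s,1/g_1\}$.
Consider two curves of states
\[
 \eta_\pm(u):=e^{u(L\pm B)}e^{(s-u)L}\rho,\qquad0\leq u\leq\tau.
\]
By~\eqref{eq:der}, their derivatives are $\eta_\pm^{(k)}(u)=e^{u(L\pm B)}X_ke^{(s-u)L}\rho$ for $k\leq3$, where $X_1=\pm B$ and $X_{k+1}=\ad_LX_k\pm BX_k$.
Explicitly,
\[
 X_2=\pm\ad_LB+B^2,\qquad X_3=\pm\ad_L^2B+(\ad_LB)B+B\ad_LB\pm BX_2.
\]
So $\norm{X_2}\leq2\gamma g_1$ and $\norm{X_3}\leq5\gamma g_1^2$.

Fix a measurement and put
\[
 a_x:=\tr E_x\sigma,\qquad v_x:=|\tr E_xB\sigma|,\qquad w_x:=\max_\pm\max_{0\leq u\leq\tau}|\tr E_x\eta_\pm''(u)|.
\]
Then $\sum_xv_x\leq\gamma$, and
\[
 \sum_xw_x\leq\sum_\pm\Bigl(\norm{\eta_\pm''(0)}_1+\int_0^\tau\norm{\eta_\pm'''(u)}_1du\Bigr)\leq14\gamma g_1.
\]
One of the two non-negative functions $\tr E_x\eta_\pm(u)$ has derivative $-v_x$ at zero. Hence
\[
 0\leq a_x-uv_x+\tfrac12u^2w_x\qquad\text{for }0\leq u\leq\tau.
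\]
If $0<v_x\leq\tau w_x$, take $u=v_x/w_x$ and get $v_x^2/a_x\leq2w_x$.
If $v_x>\tau w_x$, take $u=\tau$ and get $v_x^2/a_x\leq2v_x/\tau$.
Therefore
\[
 \sum_x\frac{v_x^2}{a_x}\leq28\gamma g_1+\frac{2\gamma}\tau\leq30\gamma g_1+\frac{2\gamma}s.
\]

For $e^{sL}B\rho$ use the curves $e^{(s-u)L}e^{u(L\pm B)}\rho$.
Their derivatives are $e^{(s-u)L}X_ke^{u(L\pm B)}\rho$ with $X_1=\pm B$ and $X_{k+1}=-\ad_LX_k\pm X_kB$, and all the estimates are the same.
\end{proof}

\section{Proofs of Theorems~\ref{t:cheb} and~\ref{t:general}}\label{s:upper}

\begin{proof}[Proof of Theorem~\ref{t:cheb}]
Reveal the channels starting from the last one, and put $M_k:=\Phi_n\ldots\Phi_{n-k+1}\sigma_{n-k}$.
Since $\E\Phi_l\sigma_{l-1}=\sigma_l$, this is a martingale from $M_0=\sigma_n$ to $M_n=\Phi_n\ldots\Phi_1\sigma_0$.
For $l=n-k+1$, monotonicity of $\beta$ gives $\beta(M_k,M_{k-1})\leq\beta(\Phi_l\sigma_{l-1},\sigma_l)$.
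Apply Lemma~\ref{l:mart} (Martingale) and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
Put $h:=t/n$, $S_k:=e^{kh\bar A}$, $X:=A-\bar A$ and $X_k:=A_k-\bar A$.
Then $\E X=0$, $\norm X\leq4\lambda$ and $\norm{\ad_{\bar A}X}\leq4\lambda g$.
By~\eqref{eq:der}, the first two derivatives of $u\mapsto e^{uA}e^{(h-u)\bar A}$ are obtained by inserting $X$ and $\ad_{\bar A}X+X^2$ between the factors.
Taylor's formula at the two ends of $[0,h]$ gives
\begin{equation}\label{eq:taylor}
 \max\bigl\{\|e^{hA}-S_1-hXS_1\|,\ \|e^{hA}-S_1-hS_1X\|\bigr\}\leq h^2(2\lambda g+8\lambda^2).
\end{equation}

Let $\varrho$ be any state, $s>0$, and $\sigma=e^{s\bar A}\varrho$.
Almost surely, Lemma~\ref{l:smoothing} (Smoothing) applies with $L=\bar A$, $B=D/\kappa$ and $\gamma=\lambda/\kappa$.
Multiplying by $\kappa^2$, we see that $I_\sigma(D\sigma)$ and $I_\sigma(e^{s\bar A}D\varrho)$ are at most $30\lambda^2+\kappa\lambda(30g+2/s)$.
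By Lemma~\ref{l:fisher}(b) and monotonicity of $I$, the same quantities for $D_0$ are at most $\lambda^2$.
Subtracting the mean costs a constant factor. So
\begin{equation}\label{eq:info}
 \E I_\sigma(X\sigma)+\E I_\sigma(e^{s\bar A}X\varrho)\leq C\lambda\bigl(\lambda+(g+1/s)\E\kappa\bigr).
\end{equation}

The term $1/s$ is not integrable at zero, so one martingale over the whole interval would lose a logarithm.
To avoid this we split the composition in two, and smooth each half by the mean dynamics of the other.
Denote
\[
 \Delta_k:=\sup_\varrho\Bigl(\E\norm{(e^{hA_k}\ldots e^{hA_1}-S_k)\varrho}_1^2\Bigr)^{1/2},\qquad
 \varepsilon^2:=C_1\lambda h\bigl(\lambda t+(1+gt)\E\kappa\bigr),
\]
where the supremum is over states and $C_1\geq16$ is a large absolute constant.
Then $\Delta_1\leq4\lambda h\leq\varepsilon$.
Let $2\leq k\leq n$, $a:=\lfloor k/2\rfloor$ and $b:=k-a$.
Put $U:=e^{hA_a}\ldots e^{hA_1}$ and $V:=e^{hA_k}\ldots e^{hA_{a+1}}$. We have
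\begin{equation}\label{eq:split}
 (VU-S_k)\varrho=S_b(U-S_a)\varrho+(V-S_b)S_a\varrho+(V-S_b)(U-S_a)\varrho.
\end{equation}

The first term is $M_a-M_0$, where $M_i:=S_{k-i}\varrho_i$ and $\varrho_i:=e^{hA_i}\ldots e^{hA_1}\varrho$.
Reveal $A_1,A_2,\ldots$ in this order. Then
\[
 M_{i-1}=S_{k-i+1}\varrho_{i-1},\qquad M_i=M_{i-1}+hS_{k-i+1}X_i\varrho_{i-1}+r_i.
\]
The second term is $M_b'-M_0'$, where $M_i':=\Phi_iS_{k-i}\varrho$ and $\Phi_i:=e^{hA_k}\ldots e^{hA_{k-i+1}}$.
Reveal $A_k,A_{k-1},\ldots$ in this order. Then
\[
 M_{i-1}'=\Phi_{i-1}S_{k-i+1}\varrho,\qquad M_i'=M_{i-1}'+h\Phi_{i-1}X_{k-i+1}S_{k-i+1}\varrho+r_i'.
\]
In both cases the trace norm of the remainder is bounded by~\eqref{eq:taylor}, and the term linear in $X$ has conditional mean zero.
Its Fisher information at the preceding state is bounded in conditional mean by $h^2$ times the right-hand side of~\eqref{eq:info}, with $s=(k-i+1)h\geq kh/2$.
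In the second case we first remove $\Phi_{i-1}$ by monotonicity.
By Lemmas~\ref{l:fisher}(a) and~\ref{l:mart} (Martingale), each of the first two terms in~\eqref{eq:split} has mean squared trace norm at most
\[
 Ckh^2\lambda\Bigl(\lambda+\Bigl(g+\frac1{kh}\Bigr)\E\kappa\Bigr)\leq\varepsilon^2.
\]

For self-adjoint $y\in\Tcal_1$, decomposing $y$ into positive and negative parts gives $\E\norm{(V-S_b)y}_1^2\leq\Delta_b^2\norm y_1^2$.
Since $U$ and $V$ are independent, the third term has mean squared trace norm at most $\Delta_a^2\Delta_b^2$.
Thus
\[
 \Delta_k\leq2\varepsilon+\Delta_a\Delta_b.
\]
If $\varepsilon\leq1/9$, induction gives $\Delta_k\leq3\varepsilon$ for all $k\leq n$.
Otherwise $\Delta_n\leq2\leq18\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

Throughout this section $h:=t/n\leq1$.

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
Fix $m\geq0$, and divide the labels into the classes $\{1\},\ldots,\{m\}$ and $\{0\}\cup\{j:j>m\}$.
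Let $B_k'$ be the conditional expectation of $B_{J_k}$ given the class of $J_k$.
Let $W_n'(t)$ be the composition built from the generators $G+B_k'$. They have the same mean $\bar A$.

We first claim that
\begin{equation}\label{eq:head}
 \E\bigl\|(W_n'(t)-e^{\bar At})\rho\bigr\|_1\leq Ct\sqrt{m/n}.
\end{equation}
For $m=0$ the left-hand side vanishes.
For $m\geq1$ apply Theorem~\ref{t:general} with $H=0$, $D=B_1'$ and $\lambda=1$.
Admissibility and the Leibniz rule give $\norm{\ad_{\bar A}D}\leq3$ and $\|\ad_{\bar A}^2D\|\leq11$, so we may take $g=4$.
Let $1/\kappa$ be the probability of the class which contains $J_1$.
Then $\E D-D/\kappa$ is the sum of $p_jB_j$ over the other classes, and $\E\kappa\leq m+1$.
Since $t\geq1$, this proves~\eqref{eq:head}.

It remains to compare $W_n(t)$ with $W_n'(t)$.
We integrate by parts as in \cite{Kom}, but on short blocks.
We have
\[
 B_{J_k}-B_k'=\sum_{j>m}\xi_{kj}(B_j-B_0),\qquad
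 \xi_{kj}:=\mathbf 1\{J_k=j\}-\Pr\{J_k=j\mid\text{class of }J_k\}.
\]
Here $\E\xi_{kj}=0$, $\E|\xi_{kj}|\leq2p_j$ and $\E\xi_{kj}^2\leq p_j$.
Split the steps into at most $2t$ consecutive blocks of at most $b:=\lceil1/h\rceil$ steps.
A block occupies a time interval $[s_0,s_1]$ of length at most $bh\leq2$.

On this interval let $B(s),B'(s)$ be the step functions with values $B_{J_k},B_k'$ for $(k-1)h<s\leq kh$.
Let $U,U'$ be the propagators of $G+B(s)$ and $G+B'(s)$. Write
\[
 Z(s):=\int_{s_0}^s(B(u)-B'(u))\,du=\sum_{j>m}z_j(s)(B_j-B_0),\qquad\zeta:=\sum_{j>m}\max_s|z_j(s)|,
\]
where $z_j$ linearly interpolates the partial sums of $h\xi_{kj}$ over the block.
Then $\norm Z,\norm{\ad_GZ}\leq2\zeta$.
On $\dom G$, inside each step,
\[
 \frac d{ds}\,U(s_1,s)(1+Z(s))U'(s,s_0)=-U(s_1,s)\bigl(\ad_GZ+BZ-ZB'\bigr)(s)\,U'(s,s_0).
\]
Integrating, we get $\norm{U(s_1,s_0)-U'(s_1,s_0)}\leq2\zeta+2\cdot6\zeta=14\zeta$.
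By the triangle inequality and Doob's inequality,
\[
 \E\max_s|z_j(s)|\leq2h\min\{bp_j,\sqrt{bp_j}\}\leq4\min\{p_j,\sqrt{hp_j}\}.
\]
All propagators are contractions, so the errors of the blocks add up:
\[
 \E\norm{W_n(t)-W_n'(t)}\leq112\,t\sum_{j>m}\min\{p_j,\sqrt{hp_j}\}.
\]
Combine this with~\eqref{eq:head} and with $\delta_n(t)\leq2$.
\end{proof}

For the lower bounds we build systems which record the labels at random moments, together with approximate times.
Such a record is a sample from the local empirical distributions of the labels, whereas the mean dynamics samples from $p$.
We first compare these two kinds of samples.

For an integer $b\geq1$ let $\hat p$ be the empirical distribution of $J_1,\ldots,J_b$.
Let $\nu_1$ be the law of $(\hat p,J_1)$, and let $\nu_0$ be the law of $(\hat p,J_{b+1})$.
For $K=1$ the next lemma is the familiar estimate for the $\ell_1$-error of an empirical distribution, cf.~\cite{BK}.

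\begin{lemma}[Sampling]\label{l:sampling}
For all integers $b,K\geq1$ we have $\|\nu_1^{\otimes K}-\nu_0^{\otimes K}\|_1\geq c\,R(p,K,Kb)$.
\end{lemma}
\begin{proof}
For $j\geq1$ put $q_j:=\min\{p_j,\sqrt{p_j/b}\}$ and $d_j:=\E(p_j-\hat p_j)_+=\frac12\E|\hat p_j-p_j|$.
Since $p_j\leq1/2$, the variable $Y=b(\hat p_j-p_j)$ has variance $v\geq bp_j/2$. Also $\E Y^4\leq3v^2+v$.
H\"older's inequality gives $\E|Y|\geq v/\sqrt{3v+1}$, and hence $d_j\geq q_j/8$.

Take any $\theta_j\in[0,1]$ with $\theta_0=0$ and $K\sum_jp_j\theta_j^2\leq1$. Put $Q:=\sum_{j\geq1}\theta_jd_j$.
We claim that
\begin{equation}\label{eq:test}
 \|\nu_1^{\otimes K}-\nu_0^{\otimes K}\|_1\geq\tfrac18\min\{KQ,\tfrac14\}.
\end{equation}
We may assume $Q>0$. Let $\varepsilon:=\min\{1,1/(4KQ)\}$, and let $\alpha_l$ be the integral of $\exp(\ii\varepsilon\theta_j\mathbf 1\{\hat p_j<p_j\})$ with respect to $\nu_l(d\hat p,dj)$.
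Given $\hat p$, the label $J_1$ has distribution $\hat p$. Therefore
\[
 \alpha_0-\alpha_1=\sum_{j\geq1}(e^{\ii\varepsilon\theta_j}-1)d_j,\qquad
 \tfrac12\varepsilon Q\leq|\alpha_0-\alpha_1|\leq\varepsilon Q,
\]
where the lower bound comes from the imaginary part.
Next, $1\geq|\alpha_0|\geq\operatorname{Re}\alpha_0\geq1-1/(2K)$, so $|\alpha_0|^K\geq1/2$.
For $w:=\alpha_1/\alpha_0-1$ we get $\varepsilon Q/2\leq|w|\leq1/(2K)$.
Then $|(1+w)^K-1-Kw|\leq(K|w|)^2\leq K|w|/2$, and so $|\alpha_1^K-\alpha_0^K|\geq K\varepsilon Q/8$.
This proves~\eqref{eq:test}.

It remains to choose $\theta$ so that $\Sigma:=K\sum_{j\geq1}\theta_jq_j$ is at least half of
\[
 R(p,K,Kb)=\min\Bigl\{1,\ \inf_m\Bigl(\sqrt{Km/b}+K\sum_{j>m}q_j\Bigr)\Bigr\}.
\]
If $K\sum_{j\geq1}p_j\leq1$, take $\theta_j=1$ for $j\geq1$, and $m=0$.
Otherwise choose $a>0$ with $K\sum_{j\geq1}\min\{p_j,a\}=1$.
Put $\theta_j:=\min\{1,\sqrt{a/p_j}\}$ for $j\geq1$, and $m:=\#\{j\geq1:p_j>a\}$.
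Then $Kma\leq1$ and $q_j\geq\min\{1,(ab)^{-1/2}\}\,p_j\theta_j$. So
\[
 \Sigma\geq\min\{1,(ab)^{-1/2}\}\geq\min\{1,\sqrt{Km/b}\}.
\]
Also $\Sigma\geq K\sum_{j>m}q_j$, since $\theta_j=1$ for $j>m$. Add the two bounds.
\end{proof}

Let $0<r\leq1$, and let $\tau_1<\ldots<\tau_N$ be the points of a Poisson process of rate $r$ on $[0,t]$.
Let $y_1,\ldots,y_N$ be almost surely distinct real random variables, called \emph{readings}, such that $(\tau_i,y_i)_{i\leq N}$ is independent of $(J_k)$.
We say that a system \emph{keeps records} if some measurement (now with an arbitrary set of outcomes) has an outcome distributed as $(y_i,j_i)_{i\leq N}$, where
\begin{itemize}
\item in the state $W_n(t)\rho$, given $(J_k)$, we have $j_i=J_{\lceil\tau_i/h\rceil}$;
\item in the state $e^{\bar At}\rho$, the $j_i$ are drawn from $p$ independently of each other and of everything else.
\end{itemize}

\begin{lemma}[Records]\label{l:records}
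There is an absolute constant $c_0\in(0,1)$ with the following property.
Suppose that a system keeps records.
Let $b$ be an integer such that $\ell:=bh\in[1/2,t]$, and let $\Pr\{\max_i|y_i-\tau_i|>\ell/8\}\leq\eta$. Then
\[
 \E\delta_n(t)\geq c_0r\,R(p,K,Kb)-4\eta,\qquad\text{where }K:=\bigl\lceil r\lfloor t/\ell\rfloor/20\bigr\rceil.
\]
\end{lemma}
\begin{proof}
Consider the $M:=\lfloor t/\ell\rfloor$ cells $(0,\ell],(\ell,2\ell],\ldots$; each consists of $b$ steps.
Call a cell \emph{marked} if its middle half contains a reading.
Let $\mathcal M$ be the event that at least $K$ cells are marked, and let $\mathcal G$ be the event that $|y_i-\tau_i|\leq\ell/8$ for all $i$.

The middle quarter of a given cell contains some $\tau_i$ with probability at least $1-e^{-r/8}\geq r/10$.
The number of such cells is at most $M$ and has mean at least $rM/10$.
So it is at least $K$ with probability at least $r/20$.
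On $\mathcal G$ all these cells are marked. Hence $\Pr(\mathcal G\cap\mathcal M)\geq r/20-\eta$.

On $\mathcal M$, form a pair for each of the first $K$ marked cells.
It consists of the empirical distribution of the $J_k$ in the cell and the label $j_i$ of the least reading in its middle half.
On $\mathcal G$ the corresponding $\tau_i$ lies in the same cell.
So on $\mathcal G\cap\mathcal M$, conditionally on $(\tau_i,y_i)_i$, the $K$ pairs have the law $\nu_1^{\otimes K}$ for the state $W_n(t)\rho$, and the law $\nu_0^{\otimes K}$ for the state $e^{\bar At}\rho$.

Let $F$ be the sign of $\nu_1^{\otimes K}-\nu_0^{\otimes K}$ evaluated at these pairs on $\mathcal M$, and let $F:=0$ elsewhere.
It is a function of $(J_k)$ and of the outcome, and $|F|\leq1$.
Hence its expectations in the two experiments differ by at most $\E\delta_n(t)$. This gives
\[
 \E\delta_n(t)\geq\Bigl(\frac r{20}-\eta\Bigr)\|\nu_1^{\otimes K}-\nu_0^{\otimes K}\|_1-2\eta.
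\]
Apply Lemma~\ref{l:sampling} (Sampling).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
Let $\mathfrak h:=L^2(\R)\otimes\ell_2$, with basis $e_0,e_1,\ldots$ in $\ell_2$.
Let $\Hcal:=\bigoplus_{N\geq0}\mathfrak h^{\otimes N}$, and let $\rho$ be the vacuum state.
Let $U_s$ shift the positions of all particles by $s$, and let $G$ generate the group $x\mapsto U_sxU_s^*$.
Fix a smooth unit vector $\phi\in L^2(\R)$ supported in $[-1/16,1/16]$.
Define isometries $V_j$ and Lindbladians $B_j$ by
\[
 V_j\psi:=\psi\otimes(\phi\otimes e_j),\qquad B_jx:=r(V_jxV_j^*-x).
\]
The operator $e^{sG}B_je^{-sG}$ is obtained from $B_j$ by shifting $\phi$.
So it is smooth in $s$ in the operator norm, and its first two derivatives are bounded by $r$ times a constant depending only on $\phi$.
At $s=0$ these derivatives are $\ad_GB_j$ and $\ad_G^2B_j$.
Fix $r\in(0,1/2]$ so small that the system is admissible.

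By the Dyson expansion, $W_n(t)\rho$ is a mixture of product vector states, indexed by a Poisson process of rate $r$.
Each point $\tau_i$ contributes a particle with wave function $\phi(\cdot-(t-\tau_i))$ and label $J_{\lceil\tau_i/h\rceil}$.
The same holds for $e^{\bar At}\rho$, with independent labels drawn from $p$.
Measure the number of particles, their labels and their positions $x_i$, and put $y_i:=t-x_i$.
Thus the system keeps records, and $|y_i-\tau_i|\leq1/16$.

Apply Lemma~\ref{l:records} (Records) with $b=\lfloor n/t\rfloor$. Then $\ell\in[1/2,1]$ and we may take $\eta=0$.
Since $K\geq rt/40$ and $b\leq n/t$, we have $R(p,K,Kb)\geq\frac r{40}R(p,t,n)$.
\end{proof}

In the last system each particle carries its own clock, and the free Hamiltonian grows with the number of particles.
To keep it bounded we let only $O(\log t)$ slow clocks run at any moment.
Their dyadic arrangement is borrowed from the binary counter of \cite{DNPR}.

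\begin{proof}[Proof of Theorem~\ref{t:main}(c)]
Put $r:=1/4$, $\eta:=c_0/32$, $d:=\lceil\log_2(t/\eta)\rceil$ and $k:=d+2$.
Let $\mathcal I$ be the family of dyadic blocks $\{a2^s,\ldots,(a+1)2^s-1\}\subset\{0,\ldots,2^d-1\}$ with $0\leq s<d$.
Then $|\mathcal I|<2^{d+1}$, and every integer lies in at most $d$ blocks.
For $1\leq i<2^d$ the binary expansion of $i$ splits $\{0,\ldots,i-1\}$ into at most $d$ blocks.

Let $\mathcal C\subset L^2(\R)$ consist of the functions with Fourier transform supported in $[-\frac1{4d},\frac1{4d}]$.
On $\mathcal C$ the operator $P=-\ii\,\partial_x$ has norm $1/(4d)$.
Let $\phi\in\mathcal C$ be the unit vector proportional to $(z^{-1}\sin z)^k$, where $z=x/(4dk)$.
The integral of $(z^{-1}\sin z)^{2k}$ over $|z|>2$ is at most $4^{1-k}/k$.
Its integral over $|z|\leq k^{-1/2}$ is at least $1/k$, since $z^{-1}\sin z\geq1-z^2/6$.
Hence
\begin{equation}\label{eq:tail}
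 \int_{|x|>8dk}|\phi(x)|^2dx\leq4^{-d-1}.
\end{equation}

Let $\mathcal W$ be the set of finite words of labels, and let $\Hcal:=\ell_2(\mathcal W)\otimes\bigotimes_{I\in\mathcal I}\mathcal C$.
Let the isometry $V_j$ append the letter $j$ to the word.
On words of length $N$ let $H$ act as $\sum_{I\ni N}P_I$, where $P_I$ is $P$ on the factor $I$.
Then $\norm H\leq1/4$, so
\[
 G:=0,\qquad B_jx:=-\ii[H,x]+\tfrac14(V_jxV_j^*-x)
\]
define an admissible system. We start it in the vector state given by the empty word and by $\phi$ in every factor $\mathcal C$.

The Dyson expansion again gives a mixture over a Poisson process of rate $r$.
The word lists the labels $j_1,\ldots,j_N$.
The factor $I$ contains $\phi$ shifted by the total time during which the length of the word was in $I$.
Measure the word and all the positions.
If $N<2^d$, let $y_i$ be the sum of the positions over the blocks which split $\{0,\ldots,i-1\}$; the corresponding shifts add up to $\tau_i$.
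If $N\geq2^d$, put $y_i:=-i$.
So the system keeps records. By Markov's inequality and~\eqref{eq:tail},
\[
 \Pr\bigl\{\max_i|y_i-\tau_i|>8d^2k\bigr\}\leq\frac{t}{4\cdot2^d}+2^{d+1}4^{-d-1}\leq\eta.
\]

Take $b:=\lceil64d^2k/h\rceil$. Then $64d^2k\leq\ell\leq64d^2k+1$, so $\ell$ is at most an absolute constant times $\log^3t$.
If the constant $C$ in (c) is large enough, the hypothesis gives $\Lambda(p,t,n)\geq160\ell^2$.
In particular $t\geq\Lambda(p,t,n)\geq\ell$, and Lemma~\ref{l:records} (Records) applies with $K\geq t/(160\ell)$.
Since $1/b=h/\ell$,
\[
 \Lambda(p,K,Kb)=K\sum_{j\geq1}\min\{p_j,h/\ell\}\geq\frac{\Lambda(p,t,n)}{160\ell^2}\geq1.
\]
By~\eqref{eq:RL}, $R(p,K,Kb)=1$. Therefore $\E\delta_n(t)\geq c_0/4-4\eta=c_0/8$.
\end{proof}

\end{document}
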